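# Generic Oracles for Grammar Constraints and Exact F-Score

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a structured predictor with exploration calls for a *dynamic oracle*, which names a best next action after any partial output. Teichmann and Venant (2021) derive oracles generically when the admissible outputs form a regular language and a weighted transducer ranks outputs as the loss does.

We relax both conditions. Outputs may be constrained by any context-free or multiple context-free grammar, and the loss may be any monotone quasi-concave function of two error counts, such as one minus the F-score. For a fixed context-free grammar and instances of size $n$, an exact oracle call takes time $\tilde O(n^2)$ for additive losses and $\tilde O(n^{8/3})$ for F-score.

Both exponents are conditionally optimal, even after arbitrary polynomial preprocessing. The first lower bound assumes the OuMv$_d$ hypothesis. The second concerns combinatorial algorithms and assumes the combinatorial clique hypothesis.

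## 1 Introduction

Many NLP systems build a parse, a summary or a program one action at a time. A model trained only on correct action sequences never sees the situations that its own mistakes create. Algorithms such as Dagger (Ross et al., 2011) therefore let the model act during training, and ask a dynamic oracle (Goldberg and Nivre, 2012) for the best action at each step.

Most oracles are designed for one task. Teichmann and Venant (2021), henceforth T&V, give a generic construction. They compose an automaton for the admissible outputs, a transducer for the loss and an automaton for the gold outputs. If the result has $m$ states, their oracle takes time $O(m^3)$ for preprocessing and $O(m^2)$ per call.

### 1.1 The Problems Finite State Oracles Leave Open

Many output languages are not regular. Programs and logical forms have nested brackets of several kinds, and even under a length limit an automaton for them needs exponentially many states.

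Many losses are not additive. For F-score, T&V suggest counting errors instead. This is sound for some transition systems, but not under arbitrary constraints. Suppose that there are three gold items and only two completions remain. The first finds one gold item and nothing else. The second finds all three and adds three spurious items. The first makes fewer errors, yet its F-score is $1/2$ against $2/3$.

One could solve each call from scratch, by intersecting a grammar with an automaton and searching for the best ratio. With standard chart parsing this costs $\tilde O(n^3)$ per call for a context-free grammar.

### 1.2 Contribution

Theorem 1 extends the generic oracle to grammars and to non-additive losses. For additive losses, all calls made while producing an output cost as much as one chart parse. Theorem 2 shows that under regular constraints exact F-score costs only a logarithmic factor per call. Theorems 3 and 4 give lower bounds.

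The table shows the time per call. Here $|A|$ counts the states and transitions of the automaton. In the last three rows the grammar is fixed, and $n$ bounds the number of states, the output length and the error counts.

| Constraints | Loss | T&V | This paper | Conditional lower bound |
|---|---|---|---|---|
| regular | additive | $O(m^2)$ | $O(\lvert A\rvert+m\log m)$ | $m^{2-o(1)}$ (dense automata) |
| regular | F-score | not covered | $\tilde O(\lvert A\rvert)$ | |
| context-free | additive | not covered | $\tilde O(n^2)$ | $n^{2-o(1)}$ |
| context-free | F-score | not covered | $\tilde O(n^{8/3})$ | $n^{8/3-o(1)}$ (combinatorial) |
| multiple context-free, degree $c$ | F-score | not covered | $\tilde O(n^{c-1/3})$ | |

For their constituency parsing example, the generic bounds of T&V are $O(n^9)$ for preprocessing and $O(n^6)$ per call, with edit distance standing in for F-score. Ours are $\tilde O(n^{11/3})$ and $\tilde O(n^{8/3})$, for the F-score itself.

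## 2 Formal background

We first fix our vocabulary for oracles and grammars, and then adapt two tools from parametric optimization. Constituency parsing serves as the running example.

**General Notation** A *weight* is a pair $(u,v)\in\mathbb R_{\ge0}\times\mathbb N$, and weights are added coordinatewise. Ordinary scalar weights have $v=0$. Arithmetic operations take unit time, and $\tilde O$ hides logarithmic factors. The empty sequence is $\epsilon$. A sequence of length $l$ has *gaps* $0,\dots,l$, where gap $i$ follows the $i$-th element.

### 2.1 Dynamic Oracles

An instance has a finite set $O$ of actions and a set $\tau\subseteq O^+$ of admissible sequences. Each $\beta\in\tau$ has a loss $\mathcal L(\beta)$, measured against the gold annotation. We treat stopping as an action, so no admissible sequence is a proper prefix of another.

**Definition 1 (Dynamic Oracle).** Given a proper prefix $\alpha$ of an admissible sequence, a dynamic oracle returns an action $o$ such that some admissible extension of $\alpha$ with least loss begins with $\alpha o$.

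An instance is preprocessed once and then used for any number of *rollouts*. In a rollout the oracle is called on $\epsilon$, $\alpha_1$, $\alpha_1\alpha_2$, and so on. Each action is revealed after the previous answer and need not agree with it. Our upper bounds hold for every single call.

### 2.2 Automata and Grammars

**Definition 2 (Automaton).** An automaton $A$ has $m$ states, a start state $q_0$, weighted final states, and weighted transitions labelled by $O\cup\{\epsilon\}$. Only $O(1)$ transitions share a source, label and target. The size $|A|$ is the number of states and transitions.

**Definition 3 (Grammar; Seki et al., 1991).** In a multiple context-free grammar $G$, each symbol derives tuples of sequences with a fixed number of *components*. Actions and the start symbol $S$ have one component. A rule has a parent and zero or more children. It forms each component of the parent by concatenating components of the children, each of which is used exactly once in the rule. A component formed from $j$ pieces has $j+1$ *boundaries*. The grammar has *degree* $c$ if no rule has more than $c$ boundaries.

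We write $|G|$ for the number of rules, assume that every action occurs in a rule, and treat $c\ge3$ as a constant. A binarized context-free grammar has degree 3.

Parsing losses refer to word positions, so we let some actions be designated as consuming a word. The *cursor* of a gap is the number of such actions to its left. The weight of a rule application, and whether it is allowed, may be any constant-time function of the rule and the cursors at its boundaries. We require that all paths from $q_0$ to a state read the same, given number of consuming actions, which we call the cursor of that state. If no action is designated, this requirement is empty.

### 2.3 Weighted Deduction

A *deduction system* is a finite set of weighted inferences $I_1,\dots,I_r\vdash I$ between *items*. Axioms are inferences without premises. The weight of a proof is the sum of the weights of its inferences, and $\mathsf W(I)$ is the set of weights of proofs of $I$. Cycles are allowed.

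**Definition 4 (Score Function).** A score function $\Phi:\mathbb R_{\ge0}^2\to\mathbb R$ is computable in constant time, non-decreasing in both arguments, and quasi-concave. The last condition means that each set $\{p\mid\Phi(p)\ge\lambda\}$ is convex.

Throughout, we fix a region $\mathcal R$ and a *width* $H$ in one of two ways:

- $\mathcal R=\mathbb R_{\ge0}\times\{0,\dots,N\}$ and $H=N+1$. Scalar weights are the case $N=0$, $H=1$.
- All weights are integers, $\mathcal R=\{0,\dots,N\}^2$ and $H=\lfloor3N^{2/3}\rfloor+1$.

For a *time* $t\ge0$, let $\le_t$ order weights lexicographically by $(u+tv,\,v)$. This total order respects addition, and $(0,0)$ is its least element. The *profile* of a set of weights maps each $t$ to the $\le_t$-least element of the set. The values of the profile are the *corners*.

The next lemma collects standard facts. The count in part 3 follows Gusfield et al. (1994).

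**Lemma 1.** *Let $\mathsf W$ be a non-empty set of sums of weights drawn from a finite set.*

1. *It has finitely many corners $p_i=(u_i,v_i)$, $1\le i\le h$, with $u_i$ increasing and $v_i$ decreasing. The profile jumps from $p_i$ to $p_{i+1}$ at time $t_i=(u_{i+1}-u_i)/(v_i-v_{i+1})$, and $0<t_1<t_2<\cdots$.*
2. *Every score function attains its minimum over $\mathsf W$ at a corner.*
3. *If $\mathsf W\subseteq\mathcal R$, then $h\le H$.*

*Proof.* Only finitely many first coordinates lie below any bound, so there is a $\le_0$-least point $p_1$. Other points with $v\ge v_1$ are never least, and for each smaller $v$ only the point with least $u$ can be. The profile thus describes the lower envelope of at most $v_1+1$ lines $t\mapsto u+tv$. This proves part 1, and part 3 for the first kind of region.

Both $p_i$ and $p_{i+1}$ minimize $u+t_iv$. Hence a point of $\mathsf W$ with $u_i\le u\le u_{i+1}$ lies on or above the segment joining them, and its score is at least $\min(\Phi(p_i),\Phi(p_{i+1}))$. A point with $u\ge u_h$ also has $v\ge v_h$, so its score is at least $\Phi(p_h)$. This proves part 2.

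For the second kind of region, the vectors $(u_{i+1}-u_i,\,v_i-v_{i+1})$ are distinct pairs of positive integers, and their coordinates sum to at most $2N$ in total. At most $N^{2/3}$ of them have coordinate sum at most $N^{1/3}$, and at most $2N^{2/3}$ have a larger one. □

Call an item $I$ *bounded* if $\mathsf W(I)\subseteq\mathcal R$. A *table* for $I$ says whether $I$ is provable and lists at most $H$ points with times. If $I$ is provable and bounded, this list must be its profile. Otherwise the list is arbitrary.

We compute tables by a sweep in the style of parametric shortest paths (Karp and Orlin, 1981; Young et al., 1991). Ties are broken so that the sweep visits only corners, even in cyclic systems.

**Lemma 2.** *Consider a batch of $E$ inferences with $O(1)$ premises each, which contains all inferences for the items it concludes. Call its other items inputs. Given tables for the inputs, tables for all its items can be computed in time $O(HE\log E)$.*

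*Proof.* Knuth's (1977) generalization of Dijkstra's algorithm finds the provable items and their least proof weights in time $O(E\log E)$. It applies to any total order that respects addition and makes all weights non-negative. Run it for $\le_0$, treating each provable input as an axiom weighted by its first point. Let $p(I)$ be the result, and discard inferences with unprovable premises. Assume for now that all remaining items are bounded.

The *candidate* $p(e)$ of an inference $e$ is its weight plus the current points of its premises. Suppose that $e$ concludes $I$, with $p(I)=(u,v)$ and $p(e)=(u',v')$. If $v'<v$, give $e$ the key
$$\left(\frac{u'-u}{v-v'},\;v'\right).$$
The first entry is the time at which the candidate overtakes $p(I)$. An input whose next jump leads to $(u',v')$ at time $t$ has key $(t,v')$.

Repeatedly take the lexicographically least key from a priority queue. Replace the point of the corresponding item $I$ by the candidate, or by the next input point. Record the new point with its time, and refresh all keys that involve $I$.

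*Correctness.* We always have $p(I)\in\mathsf W(I)$. Each update lowers a second coordinate, so the process ends.

At the current time $t$, every inference satisfies $u+tv\le u'+tv'$. This holds at time 0 and persists up to the least time in the queue. An update at time $t$ preserves it, because the value $u+tv$ of the updated item does not change. In particular, no key ever lies in the past.

Once no key has time at most $t$, every inference $e$ for an item $I$ satisfies $p(I)\le_t p(e)$, and every input holds its $\le_t$-least point. By induction on proofs, $p(I)$ is then the $\le_t$-least element of $\mathsf W(I)$.

*Number of updates.* Suppose that $I$ has just been updated with key $(t,v')$. We claim that every key with time $t$ now has second entry at least $v'$.

- Unchanged keys satisfy this because $(t,v')$ was least.
- If $I$ is an input, its next jump comes strictly later.
- Inferences with $I$ as a premise satisfy it because weights are non-negative.
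- Any other inference for $I$ has kept its candidate. If it now had key $(t,v'')$ with $v''<v'$, it would have had the same key before, contradicting minimality.

So the second entries taken at time $t$ never decrease. A second update of $I$ at that time would need a second entry below $v'$, and therefore cannot occur. No update occurs at time 0 either. The updates of $I$ are thus exactly the jumps of its profile, and there are fewer than $H$ of them. Each key is refreshed $O(H)$ times, which gives the time bound.

*Unbounded items.* In general, we stop updating an item once it has $H$ points. This keeps the time bound. Since weights are non-negative, a remaining inference for a bounded item has only bounded premises. The keys and updates of bounded items therefore do not depend on the other items, and the argument above applies to them. □

## 3 Grammar Oracles

We now state our requirements on an instance, construct the oracle, and bound its running time.

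**Definition 5 (Presentation).** An *analysis* of a sequence $\beta$ consists of a derivation of $\beta$ in $G$ and an accepting path for $\beta$ in $A$. Its weight is the sum of all rule, transition and final weights used. Let $\ell(\beta)$ be the least value of the score function $\Phi$ on the weights of these analyses. The triple $\langle G,A,\Phi\rangle$ is a presentation of width $H$ if:

1. the sequences with an analysis are exactly the admissible ones;
2. $\mathcal L(\beta')<\mathcal L(\beta)$ implies $\ell(\beta')<\ell(\beta)$;
3. the weight of every analysis lies in $\mathcal R$.

In a *regular* presentation the grammar is omitted, and an analysis is just an accepting path.

Condition 2 is taken from T&V. It ensures that in any set of admissible sequences, a minimizer of $\ell$ also minimizes $\mathcal L$.

Their setting is the regular case with $H=1$ and $\Phi(u,v)=u$. For $A$, take their composed transducer and erase its gold side. Condition 2 then follows from their Definition 8.[^1]

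[^1]: T&V also allow negative weights. When their minima are finite, one Bellman–Ford run, which their preprocessing includes, makes all weights non-negative and shifts all totals by a constant (Johnson, 1977). If their transducer gives weight $+\infty$ to some admissible sequences, these have maximal loss. When only such completions remain, any completable action is optimal, and the oracle for the constraint automaton alone finds one.

Now let the gold annotation have $\gamma\ge1$ items. An output with $u$ spurious and $v$ missing items has $1-F$ equal to
$$\Phi_\gamma(u,v)=\frac{u+v}{2\gamma+u-v}.$$
Set $\Phi_\gamma=1$ for $v>\gamma$. For $0<\lambda\le1$, we have $\Phi_\gamma(u,v)\ge\lambda$ exactly when $(1-\lambda)u+(1+\lambda)v\ge2\lambda\gamma$. So $\Phi_\gamma$ is a score function. We will also use that, for $v\le\gamma$, it is a strictly decreasing function of
$$\rho(u,v)=\frac{\gamma-v}{\gamma+u}.$$

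This loss is out of reach of a single transducer.

**Proposition 1.** *No transducer $T$ with rational weights satisfies the following for all binary taggings $\beta,\beta',g$ of equal length: if $\beta'$ has higher F-score than $\beta$ against $g$, then $T(\beta',g)<T(\beta,g)$.*

*Proof.* For $g=1^n0^n$, the ratio $\rho$ takes every value $a/b$ with $1\le a\le n\le b\le2n$. A positive fraction of these pairs are coprime, so $T(\cdot,g)$ would take $\Omega(n^2)$ values. But each transition reads a symbol on at least one tape, so paths have at most $4n$ transitions. Their weights are multiples of a fixed rational and have magnitude $O(n)$, which allows only $O(n)$ values. □

Our main result is the following.

**Theorem 1.** *Let an instance have a presentation of width $H$, with a grammar $G$ of degree $c$ and an automaton with $m$ states. Then it has a dynamic oracle with preprocessing time*
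$$\tilde O(H\,|G|\,m^c)$$
*that answers the call at a prefix of length $k$ in time*
$$\tilde O\big(H\,|G|\,(k+m)^{c-1}\big).$$
*The call also returns, for every action, the least value of $\ell$ reachable after taking it. Here $H=1$ for scalar weights, and $H=O(N^{2/3})$ for two integer counts bounded by $N$.*

The idea is to cut an analysis at the next action. Gaps before the cut are named by their position, and gaps after it by a state of $A$. Subtrees that avoid the cut get inside weights, and the nodes above the cut get outside weights. Neither kind of weight changes when the prefix grows, so nothing is recomputed.

Let $\alpha$ be the current prefix. A *label* is a position $0,\dots,|\alpha|$ or a state, so each label has a cursor. A pair of labels $(s,s')$ is

- *past* if both are positions and $s\le s'$;
- *future* if both are states;
- *crossing* if $s$ is a position and $s'$ is a state.

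A grammar item $[X;(s_1,s_1'),\dots,(s_f,s_f')]$ assigns one pair to each component of a symbol $X$. It is an *inside item* if all pairs are past or future. It is an *outside item* if exactly one pair $(i,q)$ is crossing, the others are past or future, and no position in it exceeds $i$. The *stage* of an item is its largest position, or $-1$ if it has none. We also use items $\mathsf{Pre}[i,q]$ and $\mathsf{Goal}[i,o]$, of stage $i$.

The inferences are as follows. Weights that are not mentioned are zero.

1. **Automaton.** Each transition $(p,o,q)$ with $o\in O$ gives an axiom $[o;(p,q)]$. Each transition $(p,\epsilon,p')$ gives $[o;(p',q)]\vdash[o;(p,q)]$ and $[o;(q,p)]\vdash[o;(q,p')]$ for all $o$ and $q$. All of these carry the weight of the transition.
2. **Prefix.** The items $[\alpha_i;(i-1,i)]$ and $\mathsf{Pre}[0,q_0]$ are axioms, and $\mathsf{Pre}[i-1,p],[\alpha_i;(p,q)]\vdash\mathsf{Pre}[i,q]$.
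3. **Root.** For each final state $q$, the item $[S;(0,q)]$ is an axiom with the final weight of $q$.
4. **Rules.** Labelling the boundaries of a rule assigns pairs to its parent and children, and determines its weight through the cursors. For each allowed labelling:
   - (a) If the parent and all children are inside items, infer the parent from the children, with this weight.
   - (b) Suppose that the parent and one child are outside items, the other children are inside items, and no position label exceeds the stage of that one child. Infer that child from the parent and the other children, with this weight.
5. **Goal.** $\mathsf{Pre}[i,p],\,[o;(p,q)],\,[o;(i,q)]\vdash\mathsf{Goal}[i,o]$.

**Lemma 3.** *For $k=|\alpha|$, the set $\mathsf W(\mathsf{Goal}[k,o])$ consists exactly of the weights of analyses of sequences that begin with $\alpha o$.*

*Proof.* Proofs of $[o;(p,q)]$ describe the paths from $p$ to $q$ that read just $o$. Proofs of $\mathsf{Pre}[k,p]$ describe concatenations of $k$ such paths that lead from $q_0$ to $p$ and read $\alpha$.

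Take a proof of $\mathsf{Goal}[k,o]$. Its subproof of $[o;(k,q)]$ starts from a root axiom $[S;(0,q')]$ and descends through inferences 4(b), whose other premises have inside proofs. Together these form a derivation tree with labelled boundaries. Exactly one leaf is crossing, namely $[o;(k,q)]$.

By induction on the tree, the leaves of a component labelled $(s,s')$ carry pairs that chain from $s$ to $s'$. For an empty component this means $s=s'$. The leaves of the whole tree therefore chain from $0$ to $q'$. No pair leads from a state to a position. So the leaves before the crossing leaf carry $(0,1),\dots,(k-1,k)$ and spell $\alpha$, and those after it supply a path from $q$ to $q'$.

The first two premises of the goal supply a path from $q_0$ to $q$ that reads $\alpha o$, which completes an analysis. Each boundary carries the label of its gap, so all cursors are correct. Each rule application, transition and final weight is counted once.

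Conversely, take an analysis of a sequence that begins with $\alpha o$, and cut its path into segments that read one action each. Label gap $i$ by the position $i$ if $i\le k$, and otherwise by the state reached after $i$ segments. Nodes that do not dominate leaf $k+1$ receive inside items, which 1, 2 and 4(a) prove from the bottom up.

A node that dominates leaf $k+1$, or is that leaf, has exactly one crossing component, with some pair $(i,q)$. Its other components, and all boundaries of the rule above it, lie weakly to the left or weakly to the right of that component. Their labels are thus positions at most $i$, or states. So these nodes receive outside items, which 3 and 4(b) prove from the top down. Inferences 1, 2 and 5 complete a proof with the weight of the analysis. □

**Oracle computation for prefix $\alpha$.** During preprocessing, apply Lemma 2 to the inferences that conclude items of stage $-1$. At a prefix of length $k$, apply it to those that conclude items of stage $k$. Evaluate $\Phi$ on the corners of each provable item $\mathsf{Goal}[k,o]$, and return an action with the least value.

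*Proof of Theorem 1.* No inference mentions a position greater than the stage of its conclusion. For 4(b) this is required explicitly. For 4(a), position labels do not decrease along a component, so the largest one occurs in the parent. The other cases are immediate. The inferences for stage $k$ thus depend only on $\alpha_1,\dots,\alpha_k$ and have premises of stage at most $k$. Hence the tables of earlier stages stay valid and can serve as inputs.

Goal items are bounded, by Lemma 3 and condition 3, so Lemma 2 computes their profiles. By Lemmas 1 and 3, the value found for $o$ is the minimum of $\ell$ over the admissible extensions of $\alpha o$. By condition 2, the returned action is optimal.

Stage $-1$ has at most $|G|m^c$ rule inferences and $O(|O|m^3)$ others. At stage $k\ge0$, some boundary of each rule inference is labelled $k$. There are therefore at most $c|G|(k+1+m)^{c-1}$ rule inferences, and $O(|O|m^2)$ others. Since $|O|=O(|G|)$ and $c\ge3$, Lemma 2 gives both bounds. Keeping items in a search tree costs no more. □

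For our running example, consider trees over $n$ words without unary productions, with a fixed set of labels. The consuming action $\mathsf{sh}$ outputs the next word, and $A$ only checks that it occurs $n$ times. The grammar is
$$S\to\mathsf{sh}\mid\mathsf{open}_X\,K,\qquad K\to L\ \mathsf{close},\qquad L\to S\,S\mid L\,S.$$
The weights are these:

- A rule $S\to\mathsf{open}_X\,K$ over the span $[i,j]$ has $u=1$ if $(X,i,j)$ is not gold. It has $v=1$ if that span is gold with another label.
- A rule for $L$ with cursors $i<h<j$ counts in $v$ the gold spans $[a,b]\ne[i,j]$ with $i\le a<h<b\le j$. The rule $L\to L\,S$ counts one more if $[i,h]$ is a gold span. Prefix sums give these counts in constant time.

Every gold span satisfies the inequalities for exactly one $L$-node, the lowest that covers it. If the two spans differ, the constituent is missing and is counted there. If they agree, the node is either bracketed or is the left child in $L\to L\,S$, and the corresponding rule counts the constituent exactly when it is missing.

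So $\Phi_\gamma$ gives exactly one minus the labelled F-score. With $m=n+1$, $k\le3n$ and $N=n$, preprocessing takes time $\tilde O(n^{11/3})$ and a call takes time $\tilde O(n^{8/3})$.

As a second example, consider arc-eager dependency parsing, with runs that start and end with only the root word $0$ on the stack. The actions are shift, right-arc, left-arc and reduce, of which the first two consume a word. With $A$ counting $n$ words, these runs are generated by the binarized form of
$$S\to\epsilon\mid S\,B\mid S\,C,\qquad B\to\mathsf{sh}\,S\,\mathsf{la},\qquad C\to\mathsf{ra}\,S\,\mathsf{re},$$
a decomposition in the manner of Kuhlmann et al. (2011). With cursors $i,h,j$, the rule $S\to S\,C$ gives word $h+1$ the head $i$. The rule $S\to S\,B$ gives it the head $j+1$ and is disallowed for $j=n$. Charging 1 for each wrong head yields an oracle for any gold tree, projective or not. It takes time $\tilde O(n^2)$ per call after $\tilde O(n^3)$ preprocessing.

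Without a grammar we can do better, and for F-score the factor $H$ can be moved into preprocessing.

**Theorem 2.** *A regular presentation of width $H$ has an oracle that takes time $O(H|A|\log|A|)$ for preprocessing and for each call. Moreover:*

1. *For $H=1$, both times are $O(|A|+m\log m)$.*
2. *Suppose that $\Phi=\Phi_\gamma$, all analyses have $v\le\gamma$, and all analyses of the same sequence have the same value of $u-v$. Then a call takes time $O(|A|\log(H|A|))$.*

The last assumption is natural, since $u-v$ is the size of the prediction minus $\gamma$. It holds, for instance, for the ROUGE-L F-score (Lin, 2004) against one reference under any regular constraint. There the analyses are alignments, $u$ counts unmatched output words, and $v$ counts unmatched reference words.

*Proof.* Delete the states that lie on no accepting path. We use the forward and backward items of T&V. The axioms are $\mathsf{Pre}[0,q_0]$ and, with its final weight, $V[q]$ for each final state $q$. A transition from $p$ to $q$ contributes the following inferences, each with its weight:

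- $V[q]\vdash V[p]$;
- $\mathsf{Pre}[k,p]\vdash\mathsf{Pre}[k,q]$ if it reads $\epsilon$;
- $\mathsf{Pre}[k-1,p]\vdash\mathsf{Pre}[k,q]$ if it reads $\alpha_k$;
- $\mathsf{Pre}[k,p],V[q]\vdash\mathsf{Goal}[k,o]$ if it reads $o\in O$.

Splitting an accepting path at its $(k+1)$-th action gives the conclusion of Lemma 3. The items $V[q]$ form stage $-1$, and each stage has $O(|A|)$ inferences. Lemma 2 now gives the general bound. For $H=1$, use Dijkstra's algorithm with Fibonacci heaps (Fredman and Tarjan, 1987) instead.

For part 2, take two paths from $q_0$ to $p$ that read $\alpha$. Appending the same accepting continuation to both gives two analyses of one sequence. So $u-v$ is constant on $\mathsf W(\mathsf{Pre}[k,p])$, and the point of this set with least $u$ is least in both coordinates. Dijkstra's algorithm finds these points from those of the previous step.

For each transition $(p,o,q)$ it remains to maximize $\rho$ over a translate of the corners of $V[q]$. Let $\rho_i$ be its value at the $i$-th translated corner. Then $\rho_{i+1}$ is a mean of $\rho_i$ and $1/t_i$ with positive coefficients. If $\rho_{i+1}\le\rho_i$, it follows that $1/t_{i+1}<1/t_i\le\rho_{i+1}$, and so $\rho_{i+2}<\rho_{i+1}$. Binary search therefore finds the maximum in time $O(1+\log H)$. □

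## 4 Lower Bounds

We now show that the exponents 2 and $8/3$ are conditionally optimal, even for oracles that return only an action. We use two hypotheses as stated by Jin and Xu (2022, Hypotheses 1.4 and 1.1), each for every $\varepsilon>0$.

- **OuMv$_d$**, for every $d\ge2$. No algorithm preprocesses a set $M\subseteq\{1,\dots,\nu\}^d$ in polynomial time and then answers polynomially many online queries "does $U_1\times\dots\times U_d$ meet $M$?" in amortized time $O(\nu^{d-\varepsilon})$.
- **Combinatorial clique**, for every $d\ge3$. No combinatorial algorithm detects a $d$-clique in a graph with $\nu$ vertices in time $O(\nu^{d-\varepsilon})$.

"Combinatorial" is the customary informal term for algorithms that avoid fast matrix multiplication. The reductions themselves are unconditional. Between rollouts they restore the preprocessed state by undoing the oracle's memory writes.

**Theorem 3.** *Assume the OuMv$_d$ hypothesis. For no $\varepsilon>0$ do regular presentations of width 1 over four actions have an oracle with polynomial preprocessing and amortized time $O(m^{2-\varepsilon})$ per call.*

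*Proof.* Choose $a$ with $(a+1)\varepsilon\ge4$, and let $d=2a$. Encode a query by its $2a$ characteristic vectors.

For each $C\in\{1,\dots,\nu\}^a$, build a chain of states that reads the first $a$ vectors and checks that $C\in U_1\times\dots\times U_a$. Build similar chains for tuples $D$ and the last $a$ vectors. Add $\epsilon$-transitions from the start state to each chain of the first kind, and from the end of the chain of $C$ to the start of the chain of $D$ whenever $(C,D)\in M$. After the chain of $D$, the action $\mathsf{go}$ accepts with loss 0. A separate chain reads any query and then accepts $\mathsf{quit}$ with loss 1.

After reading a query, the oracle returns $\mathsf{go}$ exactly if the query meets $M$. Since $m=O(\nu^{a+1})$, the $O(\nu)$ calls for one query take time $O(\nu^{1+(a+1)(2-\varepsilon)})=O(\nu^{d-1})$. □

These instances lie in the setting of T&V, because the loss depends only on the last action. Adding a grammar that generates all sequences carries the bound over to additive losses under context-free constraints.

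For F-score we need many corners that become optimal one after another during a rollout. We obtain them from Jarník's (1926) convex lattice polygons.

**Lemma 4.** *For $K\ge2$ one can compute in time polynomial in $K$ an integer $\gamma$, weights $P_1,\dots,P_K$ and integers $0<h_1<\dots<h_K$ as follows. All numbers are $O(K^{3/2})$. The coordinates of each $P_i$ are even, and the second is less than $\gamma/2$. For each $j$, the unique minimizer of*
$$\Phi_\gamma\big(P_i+P_{i'}+(h_j,0)\big)$$
*is $(i,i')=(j,j)$.*

*Proof.* The interval $(2,3]$ contains $\Theta(r^2)$, and at most $r^2$, fractions with denominator at most $r$. Choose $r=O(\sqrt K)$ and such fractions $\sigma_0<\dots<\sigma_K$, with $\sigma_j=a_j/b_j$ in lowest terms. Put
$$Z_1=2r^3,\qquad U_1=0,\qquad Z_{j+1}=Z_j+2b_j,\qquad U_{j+1}=U_j+2a_j.$$
Then $Z_K\le4r^3$ and $U_K\le6r^3$. Let $\gamma=8r^3$ and $P_j=(U_j,\,4r^3-Z_j)$. The score of $P_i+P_{i'}+(h,0)$ is strictly increasing in
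$$\frac1\rho=\frac{\gamma+h+U_i+U_{i'}}{Z_i+Z_{i'}}.$$

Consider the values of $h$ for which $\lambda=(\gamma+h+2U_j)/(2Z_j)$ lies in $(\sigma_{j-1},\sigma_j)$. They form an open interval of length $2Z_j(\sigma_j-\sigma_{j-1})\ge4r$. These intervals are consecutive, because $Z_{j+1}\sigma_j-U_{j+1}=Z_j\sigma_j-U_j$. They lie between $0$ and $16r^3$. Choose an integer $h_j$ in the $j$-th interval.

For the corresponding $\lambda$, the sequence $U_i-\lambda Z_i$ has increments $2b_i(\sigma_i-\lambda)$, so its unique minimum is at $i=j$. Hence
$$\gamma+h_j+U_i+U_{i'}-\lambda(Z_i+Z_{i'})\ge0,$$
with equality exactly for $i=i'=j$. □

**Theorem 4.** *Assume the combinatorial clique hypothesis. There is a fixed context-free grammar $G_0$ with the following property. Consider presentations $\langle G_0,A,\Phi_\gamma\rangle$ with integer weights and loss exactly $1-F$, where the number of states, the gold size, both error counts and all output lengths are at most $n$. For no $\varepsilon>0$ do they have a combinatorial oracle with polynomial preprocessing and amortized time $O(n^{8/3-\varepsilon})$ per call.*

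In the reduction, the automaton guesses one part of a clique, forgets it, and later guesses it again. The F-score tests whether the two guesses agree.

*Proof.* Let $G_0$ generate, with weight zero, the sequences
$$w\,\mathsf z^h\,\mathsf{quit}\qquad\text{and}\qquad w\,\mathsf z^h\,\mathsf{go}\ \mathsf e^i\,w^R\,\mathsf e^{i'}\,\mathsf{end},$$
where $w\in\{0,1,\#\}^*$ and $w^R$ is its reversal. Choose $a$ with $(3a+1)\varepsilon\ge5$, and a constant $b\ge3a$ to be fixed later. We detect cliques of size $d=8a+b$ in a graph with $\nu$ vertices.

Let $J_1,\dots,J_K$ be the $K=\nu^{2a}$ vertex tuples of length $2a$, and apply Lemma 4. For each $j$, take the sum $P_i+P_{i'}$ with $(i,i')\ne(j,j)$ that scores best after adding $(h_j,0)$. Let $P'_j$ be the midpoint of this sum and $2P_j$, which is an integer point. After adding $(h_j,0)$, its score lies strictly between those of the two endpoints, since its ratio $\rho$ is their mediant.

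Call two tuples *compatible* if together they list distinct, pairwise adjacent vertices. A *checker* for a tuple is a chain of $\nu+1$ states that reads $\nu$ bits and requires a 1 at every vertex of the tuple. The automaton $A$ has four parts.

1. A chain reads any $w$ of length $\nu^{3a}(3\nu+1)$, and then up to $h_K$ copies of $\mathsf z$, each with weight $(1,0)$.
2. After exactly $h_j$ copies, for any $j$, the action $\mathsf{quit}$ accepts with weight $P'_j$. The action $\mathsf{go}$ instead leads to a shared chain. After reading $\mathsf e^i$ with $1\le i\le K$, this chain has an $\epsilon$-transition of weight $P_i$ to a state $f_i$.
3. The state $f_i$ loops on $0,1,\#$, and on $\#$ it may also enter a checker for $J_i$. From its end, $\epsilon$-transitions lead to a first layer of checkers, one for each $3a$-tuple $C$. From there they lead to a second layer, with one checker for each $3a$-tuple $D$, and then to states $f'_{i'}$. These transitions exist when $J_i$ and $C$, $C$ and $D$, and $D$ and $J_{i'}$, respectively, are compatible.
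4. The state $f'_{i'}$ loops on $0,1,\#$. An $\epsilon$-transition of weight $P_{i'}$ enters a shared countdown chain, at the state from which it accepts just $\mathsf e^{i'}\mathsf{end}$.

All analyses of an admissible sequence have the same weight $(u,v)$, and $v<\gamma$. We interpret the sequence as a set of $\gamma-v$ gold items and $u$ others, so its loss is exactly $1-F$. The gold size and the counts are $O(\nu^{3a})$. The number of states and the output lengths are $O(\nu^{3a+1})$. We may thus take $n=O(\nu^{3a+1})$.

For a $b$-clique $B$, let $y_B$ be the characteristic vector of its common neighbours, and call $\#y_By_By_B$ its *block*. Let $w^R$ be a concatenation of $\nu^{3a}$ blocks. By construction, the sequence
$$w\,\mathsf z^{h_j}\,\mathsf{go}\ \mathsf e^j\,w^R\,\mathsf e^j\,\mathsf{end}\tag{1}$$
is admissible exactly if $B$, $J_j$, $C$ and $D$ form a $d$-clique for one of these blocks $B$ and some $C$ and $D$.

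We claim that at the prefix $w\mathsf z^{h_j}$ the oracle returns $\mathsf{go}$ exactly if (1) is admissible. If it is not, then $\mathsf{quit}$ is strictly better than every completion through $\mathsf{go}$, by the choice of $P'_j$. If it is, then (1) is strictly better than $\mathsf{quit}$. It is also strictly better than every completion through $\mathsf z$. Such a completion has weight $p+(h,0)$, with $h>h_j$ and $p$ in the convex hull of the sums $P_i+P_{i'}$. By Lemma 4 and quasi-concavity,
$$\Phi_\gamma(p+(h,0))>\Phi_\gamma(p+(h_j,0))\ge\Phi_\gamma(2P_j+(h_j,0)).$$
This proves the claim.

One rollout along $w\mathsf z^{h_K}$ therefore decides whether any of its $\nu^{3a}$ blocks extends to a $d$-clique. List all $b$-cliques and divide them into groups of this size, padding the last group by repetition. This takes $O(\nu^{b-3a})$ rollouts and $O(\nu^{b+1})$ calls, with total time
$$O\big(\nu^{\,b+1+(3a+1)(8/3-\varepsilon)}\big)=O\big(\nu^{\,d+11/3-(3a+1)\varepsilon}\big)=O(\nu^{d-1}).$$
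The instance does not depend on $b$. We can thus fix $b$ so large that building and preprocessing it take time $O(\nu^b)$. The resulting algorithm contradicts the hypothesis. □

## 5 Related Work

The closest work is that of T&V. We take from it the problem, the order condition on losses, and the split into forward weights and precomputed backward weights. Part 1 of Theorem 2 is only their recurrence evaluated with a standard sparse algorithm.

Our deduction system builds on the intersection of grammars with automata (Bar-Hillel et al., 1961; Seki et al., 1991) and on weighted deduction (Nederhof, 2003). Computing outside weights from left to right is the idea behind prefix probabilities (Stolcke, 1995; Opedal et al., 2023; see also Pasti et al., 2026). One could run a prefix parser on the intersected grammar, but that grammar can already have $|G|m^3$ rules in the context-free case. We avoid this product by giving each boundary a position or a state, never both.

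Propagating convex hulls is known from parametric alignment (Gusfield et al., 1994) and from minimum error rate training (Dyer, 2013). F-score has been optimized over parse forests by tabulating counts (Huang, 2008). These works solve a single optimization problem, not an online sequence of them.

Reductions from clique detection are established for parsing (Abboud et al., 2018) and for automaton simulation (Bringmann et al., 2024), and our checkers follow that tradition. Enlarging the clique to absorb preprocessing is a device of Jin and Xu (2022). The new element in Theorem 4 is the use of the loss as an equality test. Jin (2026) recently obtained a polynomial speedup for simulating a dense automaton when the whole word is given in advance. Theorem 3 indicates that oracles, which work online, admit no such speedup.

**Related Dynamic Oracles** Goldberg et al. (2014) and Nederhof (2019, 2021) give tabular oracles for particular dependency parsers. Nederhof (2021) finds one optimal arc-eager step for a non-projective gold tree in cubic time. For the system in Section 3, Theorem 1 answers all calls of a rollout in that time, up to logarithmic factors.

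Specialized oracles can be faster than ours. Examples are those of Cross and Huang (2016) for their span-based parser and of Sabour et al. (2019) for unconstrained edit distance. Yang et al. (2024) give exact oracles for span F-score in tagging, and approximate ROUGE and BLEU oracles by beam search. Theorem 2 is exact for ROUGE-L. We do not treat the clipped $n$-gram counts of BLEU or ROUGE-2.

## 6 Conclusion

Generic dynamic oracles need neither regular constraints nor additive losses. For an additive loss, the calls of a rollout can share a single chart. Exact F-score adds a logarithmic factor per call under regular constraints, and a factor $n^{2/3}$ under context-free ones. Under the clique hypothesis, combinatorial algorithms cannot avoid the latter. We have not determined whether fast matrix multiplication can reduce this factor, or whether our bounds are optimal for grammars of higher degree.
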